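\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\Step}{\operatorname{Step}}
\newcommand{\Halve}{\operatorname{Halve}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\Accel}{\operatorname{Accel}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Adaptive Accelerated Variance Reduction\\ with Dissimilarity in Place of Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of an average of $n$ convex $\beta$-smooth functions plus a simple convex term. The AdaVRAE method of Liu, Nguyen, Ene and Nguyen reaches accuracy $\epsilon$ with $\cO(n\log\log n+\sqrt{n\beta/\epsilon})$ gradient evaluations without knowing $\beta$. We show that the factor $\sqrt n$ has to be paid only for the curvature in which the components differ. Let $\delta$ be the smoothness parameter of their pairwise differences, which never exceeds $\beta$. Our algorithm, \emph{Adaptive Variance Reduced Accelerated Subsampling} (AdaVRAS), uses $\tO(n+\sqrt{\beta/\epsilon}+\sqrt{n\delta/\epsilon})$ gradient evaluations, where the hidden factor is polylogarithmic in $n$. It knows neither $\beta$ nor $\delta$, and the domain may be unbounded. Each of the three terms is necessary. Earlier stochastic methods that exploit similarity pay $n^{3/4}\sqrt{\delta/\epsilon}$. The main new tool is a dimension-free lemma showing that $\tO(1+\delta/\lambda)$ sampled components can stand in for the whole sum in a $\lambda$-strongly convex problem.
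\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering\small
\caption{Complexity for general convex problems at unit distance to a solution. Starred rows also need local solves, that is, exact minimizations involving one component. The bounds of \cite{KJ,LHYZ} are translated from the strongly convex case by regularization. See Theorem~\ref{thm:main} for the dependence of our bounds on the initial step size.}
\label{tab}
\vspace{0.1in}
\begin{tabular}{ccc}
\toprule
Algorithm & Oracle calls & Adaptive\\
\midrule
VRADA \cite{SJM} & $\cO(n\log\log n+\sqrt{n\beta/\epsilon})$ & No\\
AdaVRAE \cite{LNEN}, UniFastSvrg \cite{RJS} & $\cO(n\log\log n+\sqrt{n\beta/\epsilon})$ & Yes\\
Extragradient sliding \cite{KBBGS} & $\cO(n+\sqrt{\beta/\epsilon}+n\sqrt{\delta/\epsilon})$ & No\\
Catalyzed SVRP$^*$ \cite{KJ}, AccSVRS$^*$ \cite{LHYZ} & $\tO(n+n^{3/4}\sqrt{\delta/\epsilon})$ & No\\
\midrule
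AdaVRAS \textbf{(Theorem \ref{thm:main})} & $\tO(n+\sqrt{\beta/\epsilon}+\sqrt{n\delta/\epsilon})$ & Yes\\
AdaVRAS$^*$ \textbf{(Theorem \ref{thm:local})} & $\tO(n+\sqrt{n\delta/\epsilon})$ & Yes\\
\midrule
Lower bound for gradients (from \cite{WS}) & $\Omega(n+\sqrt{\beta/\epsilon}+\sqrt{n\delta/\epsilon})$ & --\\
\bottomrule
\end{tabular}
\end{table}

This paper is about the composite finite-sum problem
\begin{equation}\label{eq:problem}
\min_{x\in\dom}\Big\{F(x)=\frac1n\sum_{i=1}^n f_i(x)+h(x)\Big\},
\end{equation}
in which the $f_i$ are convex and $\beta$-smooth, $h$ is convex with an easy proximal map, and $\dom\subseteq\R^d$ is closed and convex. The cost of a method is the number of individual gradients $\nabla f_i$ that it evaluates.

Accelerated variance reduced (VR) methods solve \eqref{eq:problem} with $\cO(n\log\log n+\sqrt{n\beta/\epsilon})$ evaluations \cite{SJM}. The main theorem of Liu, Nguyen, Ene and Nguyen \cite{LNEN} gives this bound on compact domains without knowledge of $\beta$. In terms of $n$ and $\beta$ alone there is almost no room for improvement, because of the lower bound $\Omega(n+\sqrt{n\beta/\epsilon})$ of \cite{WS}.

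The components in that lower bound are curved in unrelated directions. In applications they often share most of their curvature, for example when each $f_i$ is the loss on a large random shard of one data set. The usual measure of this is the \emph{dissimilarity} $\delta$, the least number such that every difference $f_i-f_j$ is $\delta$-smooth. It always lies in $[0,\beta]$. At $\delta=0$, one full gradient reduces \eqref{eq:problem} to a single function, and $\cO(n+\sqrt{\beta/\epsilon})$ evaluations suffice. Between the two extremes, the best bound we know of in terms of $\delta$ contains the term $n^{3/4}\sqrt{\delta/\epsilon}$ \cite{KJ,LHYZ}. That term gives no gain over $\sqrt{n\beta/\epsilon}$ until $\delta$ falls below $\beta/\sqrt n$. This raises two questions: what is the true dependence on $\delta$, and can an adaptive method attain it?

\textbf{Our contributions:} We answer both questions up to a factor polylogarithmic in $n$. Under the assumptions of \cite{LNEN}, and without compactness, AdaVRAS uses
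\[
\tO\Big(n+\sqrt{\beta/\epsilon}+\sqrt{n\delta/\epsilon}\Big)
\]
gradient evaluations and is given neither $\beta$ nor $\delta$. For small $\epsilon$, and up to logarithms, this improves on \cite{LNEN} by the factor $\min\{\sqrt n,\sqrt{\beta/\delta}\}$. At $\delta=\beta/\sqrt n$ it improves on every earlier upper bound in Table~\ref{tab} by at least $n^{1/4}$. If local solves with one component are allowed, as in distributed optimization, the term $\sqrt{\beta/\epsilon}$ disappears. The contribution is theoretical: the exponent of the logarithm is a large constant, and we report no experiments.

\subsection{Related work}

\textbf{Variance reduction and adaptivity:} SVRG \cite{JZ} was accelerated in \cite{Kat,LLZ,SJM}. Adaptive step sizes were added without acceleration in \cite{AdaSVRG} and with acceleration in \cite{LNEN}. Rodomanov, Jiang and Stich \cite{RJS} extend the accelerated result to H\"older smoothness and inexact oracles. They separate the smoothness of the average from that of the noise, but both are multiplied by $n$ under the square root. Since the average has smoothness parameter at least $\beta-\delta$ when $\beta$ is tight, their bound does not improve as $\delta\to0$. Recent parameter-free methods treat stochastic oracles \cite{JL} and gradient sliding for two functions \cite{WOZL}.

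\textbf{Methods that exploit similarity:} DANE \cite{DANE} corrects one local function by a linear term and minimizes it. Kovalev et al.\ \cite{KBBGS} obtain optimal numbers of full gradients and of local gradients. Khaled and Jin \cite{KJ} and Lin et al.\ \cite{LHYZ} sample the components and obtain the exponent $3/4$. These two works need similarity only in mean square, and \cite{LHYZ} also allows nonconvex components and proves a nearly matching lower bound in its setting. Our result does not contradict that lower bound: we use the convexity of every component and the similarity of every pair. Preconditioning by a subsample is analyzed for linear models in \cite{SPAG}, by concentration of Hessians. For ridge regression, \cite{MR} replaces concentration by exchangeability. Our sampling lemma is in the spirit of the latter, but it holds for arbitrary smooth convex functions.

\textbf{Techniques that we borrow:} Our outer loop is the accelerated proximal scheme of Monteiro and Svaiter \cite{MS}, used as in Catalyst \cite{LMH}, with a randomized step size search analyzed as in \cite{CS}. Decreasing regularization comes from \cite{AH}, and accumulating regularizers to make a gradient small comes from \cite{AZ,LOZ}. We convert distance guarantees into value guarantees by a variant of proxBoost \cite{DDXZ}. Nested samples on $\cO(\log\log n)$ levels appear in the nonconvex method of \cite{ZXG}. The random weights in our analysis are those of the Bayesian bootstrap \cite{Rubin}. To our knowledge, the sampling lemma, the contraction of the regularizers toward the checkpoint, and the resulting complexity bounds are new.

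\subsection{Notation and problem setup}

Norms are Euclidean, $n\ge2$, and $\Pi_\dom$ is the projection onto $\dom$. Each $f_i:\R^d\to\R$ is convex with a $\beta$-Lipschitz gradient, where $\beta>0$. The dissimilarity $\delta$ is the least number for which $\nabla f_i-\nabla f_j$ is $\delta$-Lipschitz for all $i,j$. We have $\delta\le\beta$: for $C^2$ functions this follows from $0\preceq\nabla^2f_i\preceq\beta I$, and the general case follows by mollification.

The function $h$ is convex, lower semicontinuous and finite on $\dom$, and we set it to $+\infty$ elsewhere. As in \cite{LNEN}, we can minimize $ch(x)+\frac12\|x-y\|^2$ over $\dom$ for any $c\ge0$ and $y$. We assume that $F$ has a minimizer $x^*$ and write $R=\|u^{(0)}-x^*\|$, where $u^{(0)}\in\dom$ is the initial point.

For a list $S$ of indices, with repetitions allowed, let $f_S=\frac1{|S|}\sum_{i\in S}f_i$. A \emph{subproblem of modulus $\lambda\ge0$} is a function
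\[
P=f_S+\psi,\qquad \psi=h+\tfrac\lambda2\|\cdot\|^2+\text{an affine function}.
\]
Thus $F$ is a subproblem of modulus $0$. We write $\gap_P(x)=P(x)-\min P$. If $x_P$ minimizes $P$, then $\frac\lambda2\|x-x_P\|^2\le\gap_P(x)$.

\section{Our algorithm and convergence guarantees}

AdaVRAS is shown in Algorithm~\ref{alg:main}. Each iteration asks the routine $\Prox$ for an approximate proximal point with parameter $\nu$, together with an exact subgradient at that point. A computable test decides whether to accept the answer, and $\nu$ is halved or doubled accordingly.

\begin{algorithm}
\caption{AdaVRAS}\label{alg:main}
\textbf{Input:} $u^{(0)}\in\dom$ and any $\gamma>0$.

$x=z=u^{(0)}$, $A=0$, $\nu=\gamma$

\textbf{repeat:}

\quad Let $a>0$ solve $\nu a^2=A+a$, and let $y=(Ax+az)/(A+a)$

\quad $(x',v)=\Prox(F,y,\nu)$, computed with base scale $\lambda_0=\nu$

\quad \textbf{if} $\|v\|^2\le2\nu\ip{v}{y-x'}$: \ $x=x'$, \ $z=\Pi_\dom(z-av)$, \ $A=A+a$, \ $\nu=\nu/2$

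\quad \textbf{else:} \ $\nu=2\nu$
\end{algorithm}

The routine $\Prox$ and its two companions are shown in Algorithms~\ref{alg:prox} and~\ref{alg:halve}. All calls made during one iteration of Algorithm~\ref{alg:main} share the base scale $\lambda_0$ and the parameters
\[
L=n^2\lambda_0,\qquad K=\lceil13\ln(2n^2)\rceil,\qquad \theta=\frac1{6K},\qquad t=1-\theta.
\]
Their basic operation is the proximal gradient step and its residual,
\begin{equation}\label{eq:step}
\begin{aligned}
\Step_P(y)&=\arg\min_x\Big\{\ip{\nabla f_S(y)}{x}+\psi(x)+\tfrac L2\|x-y\|^2\Big\},\\
s_P(y)&=\nabla f_S(y^+)-\nabla f_S(y)-L(y^+-y),\qquad\text{where }y^+=\Step_P(y).
\end{aligned}
\end{equation}
We write $\Halve^k(P,u)$ for $k$ successive applications of $\Halve(P,\cdot)$ starting from $u$, and similarly for $\Accel$. Every call uses fresh randomness.

\begin{algorithm}
\caption{The routines $\Prox$ and $\Accel$}\label{alg:prox}
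$\Prox(P,y,\nu)$\textbf{:}

\quad $U_0=P+\frac\nu2\|\cdot-y\|^2$, and $Q_k=U_0+\frac{2^k\nu}2\|\cdot-y\|^2$ for $0\le k\le K$

\quad $x_K=\Step_{Q_K}(y)$

\quad \textbf{for} $k=K-1$ \textbf{down to} $0$: \ $x_k=\Halve^2(Q_k,x_{k+1})$

\quad $w_0=\Halve^9(U_0,x_0)$

\quad \textbf{for} $k=0$ \textbf{to} $K-1$: \ $U_{k+1}=U_k+\frac{2^k\nu}2\|\cdot-w_k\|^2$, \ $w_{k+1}=\Halve^3(U_{k+1},w_k)$

\quad $x'=\Step_{U_K}(w_K)$, \ $e=s_{U_K}(w_K)-\sum_{k<K}2^k\nu(x'-w_k)$

\quad \textbf{return} $x'$ and $v=e-\nu(x'-y)$

\medskip
$\Accel(P,u,\nu)$, for $P$ of modulus $\sigma\in(0,\nu]$\textbf{:}

\quad $x=z=u$, $A=0$

\quad \textbf{repeat} $\lceil\sqrt{8\nu/\sigma}\rceil$ \textbf{times:}

\qquad Let $a>0$ solve $\nu a^2=A+a$, and let $y=(Ax+az)/(A+a)$

\qquad $(x,v)=\Prox(P,y,\nu)$, \ $z=\Pi_\dom(z-av)$, \ $A=A+a$

\quad \textbf{return} $x$
\end{algorithm}

\begin{algorithm}
\caption{$\Halve(P,u)$, for $P=f_S+\psi$ of modulus $\lambda\ge\lambda_0$ and a checkpoint $u\in\dom$}\label{alg:halve}
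\textbf{if} $\lambda\ge L$: \textbf{return} $\Step_P(u)$

$\kappa=3+n\lambda_0/\lambda$, \ $m=\lceil9\theta^{-2}\kappa\ln\kappa\rceil$, \ $\Lambda=\min\{L,2\lambda^2/\lambda_0\}$, \ $\Gamma_0=0$; \ compute $\nabla f_S(u)$

\textbf{for} $k=0$ \textbf{to} $K-1$:

\quad Draw a list $S_k$ of $m$ independent uniform entries of $S$

\quad $\widehat P_k=f_{S_k}+\psi+\ip{\nabla f_S(u)-\nabla f_{S_k}(u)}{\cdot}$; let $\sigma_k$ be the modulus of $\widehat P_k+\Gamma_k$

\quad $x_k=\Accel^{2k+5}\big(\widehat P_k+\Gamma_k,\ u,\ \max\{\sigma_k,\Lambda\}\big)$

\quad Define the quadratic $\Gamma_{k+1}$ by $\Gamma_{k+1}(u+t(x-u))=t\big(\Gamma_k(x)+\frac{\sigma_k}{24}\|x-x_k\|^2\big)$

\textbf{return} $\Step_P(\arg\min\Gamma_K)$
\end{algorithm}

The following theorem is proved in Appendix~\ref{app:main}.

\begin{thm}[Convergence of AdaVRAS]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\gamma,\epsilon>0$ and $\alpha\in(0,\frac12]$. Every run of Algorithm~\ref{alg:main} satisfies $A\,(F(x)-F(x^*))\le R^2/2$ at all times. With probability at least $1-\alpha$, every iterate $x$ held after
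\[
\#\mathrm{grads}=\cO\bigg(\Big(n\log\frac1\alpha+n\Big|\log\frac\beta\gamma\Big|+\sqrt{\frac{\beta R^2}\epsilon}+\sqrt{\frac{n\delta R^2}\epsilon}\Big)\log^C(2n)\bigg)
\]
individual gradient evaluations satisfies $F(x)-F(x^*)\le\epsilon$.

If a positive bound $D\ge R$ is known and $\gamma=\epsilon/D^2$, then with probability at least $1-\alpha$ the certificate $A\ge D^2/(2\epsilon)$ is reached within the same bound, with $D$ in place of $R$ and without the term $n|\log(\beta/\gamma)|$.
\end{thm}

\textbf{Comparison to AdaVRAE:} When $\delta$ is within a polylogarithmic factor of $\beta$, the bound of \cite{LNEN} can be smaller than ours by a polylogarithmic factor. In the setting of \cite{LNEN}, where the diameter $D$ is known, this loss is avoidable. Interleave the two methods, return our iterate if it is certified, and return that of AdaVRAE otherwise. By Theorem~\ref{thm:main} and Markov's inequality, the result is $4\epsilon$-suboptimal with probability at least $3/4$ after a constant times the smaller of the two budgets.

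\textbf{Optimality:} Woodworth and Srebro \cite{WS} prove the following for $k\ge2$, for $\epsilon$ at most a small constant times $bR^2$, and in sufficiently high dimension. A randomized method that attains expected error below $\epsilon$ for every average of $k$ convex $b$-smooth functions on a ball of radius $R$ needs $\Omega(k+\sqrt{kbR^2/\epsilon})$ component queries.

Fix $0<\delta\le\beta$. With $k=n$ and $b=\delta$, their instances are $\beta$-smooth and have dissimilarity at most $\delta$. This gives $\Omega(n+\sqrt{n\delta R^2/\epsilon})$. Next take $k=2$ and $b=\beta$, and let all our components equal the average of the two functions. The dissimilarity is $0$, and each of our queries is simulated by two of theirs. This gives $\Omega(\sqrt{\beta R^2/\epsilon})$. So none of the three main terms can be reduced. (For a guarantee in expectation, return $u^{(0)}$ when the certificate is not reached. The expected error is then at most $\epsilon+\alpha\gap_F(u^{(0)})$.)

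\textbf{A variant with local solves:} In distributed optimization a server holds $f_1$, and the cost is the number of exchanges with individual machines. A \emph{local solve} minimizes $f_1+h+\frac c2\|\cdot-y\|^2$ for given $c>0$ and $y$. Changing only the operation \eqref{eq:step} gives the following result, proved in Appendix~\ref{app:local}.

\begin{thm}[Convergence with local solves]\label{thm:local}
Suppose that $\delta>0$ and local solves are available. A variant of AdaVRAS satisfies Theorem~\ref{thm:main} with $\beta$ replaced by $\delta$, where the bound counts both gradient evaluations and local solves.
\end{thm}

\subsection{Analysis outline}

The goal is to show that $\Prox$ costs $\tO(n)$, and that it succeeds with constant probability whenever
\begin{equation}\label{eq:promise}
\delta\le n\lambda_0\qquad\text{and}\qquad\beta\le n^2\lambda_0=L.
\end{equation}
The outer loop then needs about $R\sqrt{(\delta/n+\beta/n^2)/\epsilon}$ iterations, which gives the theorem.

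Consider a subproblem of modulus $\lambda$. Replace its sum by $m$ samples, corrected as in SVRG to have the right gradient at the checkpoint $u$. The gradient error at $x$ has variance at most $\delta^2\|x-u\|^2/m$. Using only this fact requires $m\approx(\delta/\lambda)^2$, which leads to the exponent $3/4$. Convexity gives more: a large error can occur only in directions in which \emph{all} components are strongly curved, and an error in such a direction barely moves the minimizer.

The difficulty is that this curvature may lie anywhere between $u$ and $x$, and not at $x$ itself. We therefore compare the sampled objective with an average of its rescalings toward $u$, whose Hessian at $x$ sees nearly the whole segment. This average appears only in the analysis. An exchangeability argument then shows that $m=\tO(1+\delta/\lambda)$ is enough.

The sampling lemma controls the distance to the true minimizer, whereas the next checkpoint must be good in function value. The $K$ stages of $\Halve$ make this conversion. The sampled problems are themselves finite sums, and we solve them recursively. The ratio $\lambda/\lambda_0$ is at least squared from one level to the next, until it reaches $n^2$, so there are $\cO(\log\log n)$ levels. Each level multiplies the cost of the levels below it by only a constant. The total overhead is therefore polylogarithmic.

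\appendix
\section{Analysis of Algorithm \ref{alg:main}}\label{app:main}

We use two standard properties of $y^+=\Step_P(y)$. First, the optimality condition in \eqref{eq:step} gives, for any value of $L$,
\begin{equation}\label{eq:sub}
s_P(y)\in\partial P(y^+).
\end{equation}
Second, if $\beta\le L$, then
\begin{equation}\label{eq:descent}
P(y^+)\le\min_x\Big\{P(x)+\tfrac L2\|x-y\|^2\Big\},\qquad\|s_P(y)\|\le2L\|y^+-y\|.
\end{equation}
Indeed, up to an additive constant, the function minimized in \eqref{eq:step} lies between $P$ and $P+\frac L2\|\cdot-y\|^2$.

By \eqref{eq:sub}, the output of $\Prox(P,y,\nu)$ always satisfies $e\in\partial U_0(x')$ and $v\in\partial P(x')$. All query points lie in $\dom$; in particular, $\arg\min\Gamma_K$ is a convex combination of $u,x_0,\dots,x_{K-1}$.

\subsection{The sampling lemma}

Let $P=f_S+\psi$ have modulus $\lambda>0$, and let $u\in\dom$. In this subsection and the next, we translate the variable and add a constant so that $u=0$ and $P(0)=0$. Put $\Delta=\gap_P(0)=-\min P$ and
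\[
\rho_i(x)=f_i(x)-f_i(0)-\ip{\nabla f_i(0)}{x}\ge0.
\]
For a probability vector $w\in\R^n$, write $\rho_w=\sum_iw_i\rho_i$, and use the same convention for other indexed families. Let $p$ be the empirical distribution of $S$, and define
\[
\chi=P-\rho_p,\qquad P_w=\rho_w+\chi.
\]
The function $\chi$ is closed and $\lambda$-strongly convex, with $\chi(0)=0$. Let $\hat p$ be the empirical distribution of $m$ independent samples from $p$. Then $\widehat P=P_{\hat p}$ is the sampled objective of Algorithm~\ref{alg:halve} up to a constant, and $\E\widehat P=P$.

A convex function $g$ with $g(0)=0$ satisfies $g(sx)/s\le g(x)$ for $0<s\le1$. In particular,
\[
P^{[t]}(x):=P(tx)/t\le P(x).
\]

\begin{lem}[Sampling]\label{lem:sample}
Let $\kappa\ge\max\{3,\delta/\lambda\}$, $\theta\in(0,\frac12]$, $t=1-\theta$ and $m\ge9\theta^{-2}\kappa\ln\kappa$. Let $\Gamma\ge0$ be a fixed convex quadratic, and put $c=\min(P+\Gamma)$ and $c_t=\min(P^{[t]}+\Gamma)$. Then
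\[
c-\E\min(\widehat P+\Gamma)\le2(c-c_t)+2\theta(c+2\Delta).
\]
\end{lem}

For $\Gamma=0$, the lemma implies that the minimizer of $P$ is $6\theta\Delta$-suboptimal for $\widehat P$ in expectation.

\begin{proof}
We may assume that the $f_i$ are $C^2$. Otherwise, convolve them with a common smooth probability density supported in a ball of radius $r$, and keep $\chi$ fixed. This preserves convexity and the bound $\delta$, and changes $\rho_i(x)$ by at most $2\beta r\|x\|$. By strong convexity, all minimum values in the statement converge as $r\to0$. Write $H_i=\nabla^2\rho_i$. For all $i$ and $w$ we have $0\preceq H_i\preceq H_w+\delta I$ at every point.

\emph{Step 1: averaging along rays.} Let $s_0=\kappa^{-1/2}$ and $\eta=\theta/\ln\kappa\le\theta$. Let $\mu$ be the probability measure with density $\eta$ on $[s_0,1]$ and an atom of mass $\mu_1=1-\eta(1-s_0)\ge\frac12$ at $1$. Define
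\[
q_i(z)=\int\frac{\rho_i(sz)}s\,d\mu(s),\qquad Q_w=q_w+\chi,\qquad V(w)=\min_z\Big\{\frac{Q_w(z)}t+\Gamma\Big(\frac zt\Big)\Big\},
\]
and let $z_w$ be the minimizer. The $q_i$ are convex and $C^2$, and $0\le q_i\le\rho_i$. Thus $Q_w(tx)/t\le Q_w(x)\le P_w(x)$, which gives
\begin{equation}\label{eq:Vlow}
V(w)\le\min(P_w+\Gamma).
\end{equation}
Comparison with $z=0$ shows that $\chi(z_w)\le t\Gamma(0)$, so the points $z_w$ are uniformly bounded. Hence $V$ is concave and continuous on the simplex. Let $\bar x$ minimize $P+\Gamma$, and define the convex continuous function
\[
\Phi(w)=P_w(\bar x)+\Gamma(\bar x)-V(w).
\]
By \eqref{eq:Vlow}, the left side of the lemma is at most $\E\Phi(\hat p)$. We will bound $\Phi(p)$ and then show that $\E\Phi(\hat p)\le2\Phi(p)$.

Since $\chi(z)\ge\chi(sz)/s$ and $P\ge-\Delta$,
\[
Q_p(z)\ge\int\frac{P(sz)}s\,d\mu(s)\ge\mu_1P(z)-\eta\Delta\ln\frac1{s_0}=\mu_1P(z)-\frac{\theta\Delta}2.
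\]
Using $\Gamma\ge0$ and $t\ge\frac12$, we get $V(p)\ge\mu_1c_t-\theta\Delta$. Also $c_t\le c\le c+\Delta$ and $c+\Delta\ge0$, so $(1-\mu_1)c_t\le\theta(c+\Delta)$. Therefore
\begin{equation}\label{eq:Phip}
\Phi(p)=c-V(p)\le c-c_t+\theta(c+2\Delta).
\end{equation}

\emph{Step 2: a lower bound on $\Phi$.} Define
\[
B_i(z)=\ip{\nabla\rho_i(z)}{z}-\rho_i(z)=\int_0^1s\,z^\top H_i(sz)z\,ds\ge0,\qquad G_i(z)=B_i(z)+\frac\lambda2\|z\|^2.
\]
Let $z=z_w$. By optimality, $\xi=-\nabla\Gamma(z/t)$ belongs to $\partial Q_w(z)$. Adding the inequalities
\[
P_w(\bar x)\ge Q_w(\bar x)\ge Q_w(z)+\ip{\xi}{\bar x-z},\qquad\Gamma(\bar x)\ge\Gamma(z/t)-\ip{\xi}{\bar x-z/t}
\]
and subtracting $V(w)$ gives $\Phi(w)\ge\frac\theta t\big(\ip{\xi}{z}-Q_w(z)\big)$. Write $\xi=\nabla q_w(z)+\zeta$ with $\zeta\in\partial\chi(z)$. Strong convexity gives $\ip{\zeta}{z}-\chi(z)\ge\frac\lambda2\|z\|^2$, and
\[
\ip{\nabla q_w(z)}{z}-q_w(z)=\int\frac{B_w(sz)}s\,d\mu(s)\ge\frac12B_w(z).
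\]
It follows that
\begin{equation}\label{eq:gain}
\sum_iw_iG_i(z_w)\le\frac{2t}\theta\,\Phi(w).
\end{equation}

\emph{Step 3: gradient differences in the local norm.} Fix $w$ and $z$, let $M=\nabla^2q_w(z)+\lambda I$, and write $\|v\|_M^2=v^\top Mv$. We have $\nabla^2q_w(z)\succeq\eta\int_{s_0}^1sH_w(sz)\,ds$, and $1/s\le\kappa s$ on $[s_0,1]$. Since $\delta\le\kappa\lambda$ and $\ln\kappa\le1/\eta$, every $i$ satisfies
\[
\int_{s_0}^1\frac{H_i(sz)}s\,ds\preceq\kappa\int_{s_0}^1sH_w(sz)\,ds+\frac{\delta\ln\kappa}2I\preceq\frac\kappa\eta M.
\]
Because $H_i\succeq0$, the Cauchy--Schwarz inequality gives, for every vector $v$,
\[
\int_{s_0}^1|v^\top H_i(sz)z|\,ds\le\Big(\int_{s_0}^1s\,z^\top H_i(sz)z\,ds\Big)^{1/2}\Big(\int_{s_0}^1\frac{v^\top H_i(sz)v}s\,ds\Big)^{1/2}\le\sqrt{\frac\kappa\eta B_i(z)}\,\|v\|_M.
\]
On the remaining part of the ray we use similarity directly:
\[
\int_0^{s_0}|v^\top(H_i-H_j)(sz)z|\,ds\le\delta s_0\|z\|\|v\|\le\sqrt{\kappa\lambda}\,\|z\|\,\|v\|_M.
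\]
Now $\nabla q_i(z)=\int_0^1\mu([s,1])H_i(sz)z\,ds$, and $\mu([s,1])\le1$. We add the three bounds, for $i$, for $j$ and for the part near $0$, and square. This yields
\begin{equation}\label{eq:local}
\|\nabla q_i(z)-\nabla q_j(z)\|_{M^{-1}}^2\le\frac{3\kappa}\eta\big(G_i(z)+G_j(z)\big).
\end{equation}

\emph{Step 4: the curvature of $\Phi$.} Let $\mathbf e_i$ denote the vertices of the simplex. Consider a segment $w(\tau)=w+\tau(\mathbf e_i-\mathbf e_j)$ in the simplex, and write $z_\tau=z_{w(\tau)}$ and $g=q_i-q_j$. The optimality conditions at $\tau$ and $\tau'$, together with the strong monotonicity of $\partial\chi$ and the monotonicity of $\nabla\Gamma$, give
\[
\ip{\nabla q_{w(\tau)}(z_{\tau'})-\nabla q_{w(\tau)}(z_\tau)}{z_{\tau'}-z_\tau}+\lambda\|z_{\tau'}-z_\tau\|^2\le-(\tau'-\tau)\ip{\nabla g(z_{\tau'})}{z_{\tau'}-z_\tau}.
\]
Thus $z_\tau$ is Lipschitz in $\tau$. Wherever its derivative $\dot z$ exists, we obtain $\|\dot z\|_M^2\le-\ip{\nabla g(z_\tau)}{\dot z}$, with $M$ evaluated at $(w(\tau),z_\tau)$. This implies $\|\dot z\|_M\le\|\nabla g(z_\tau)\|_{M^{-1}}$. By the envelope theorem, $\frac d{d\tau}V(w(\tau))=g(z_\tau)/t$. Hence $\Phi(w(\tau))$ has a Lipschitz derivative, and by \eqref{eq:local}, for almost every $\tau$,
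\begin{equation}\label{eq:curv}
\frac{d^2}{d\tau^2}\Phi(w(\tau))=-\frac1t\ip{\nabla g(z_\tau)}{\dot z}\le\frac{3\kappa}{t\eta}\big(G_i(z_\tau)+G_j(z_\tau)\big).
\end{equation}

\emph{Step 5: adding one sample at a time.} Let $I_1,I_2,\dots$ be independent with law $p$. Independently, let $(\omega_1,\dots,\omega_k)$ be uniform on the simplex in $\R^k$. Put
\[
W_k=\sum_{l=1}^k\omega_l\mathbf e_{I_l},\qquad\Phi_k=\E\Phi(W_k).
\]
Since $\hat p=\E[W_m\mid I_1,\dots,I_m]$, Jensen's inequality gives $\E\Phi(\hat p)\le\Phi_m$. Since $\E\|W_k-p\|^2\le2/(k+1)$, we also have $\Phi_k\to\Phi(p)$.

Consider $W_{k+1}$, and write $\omega_1=bU$ and $\omega_2=b(1-U)$. Then $U$ is uniform on $[0,1]$ and independent of $(b,\omega_3,\dots,\omega_{k+1})$. The latter vector has density $kb$ with respect to the uniform law on the simplex in $\R^k$. Let $\phi(U)$ denote $\Phi(W_{k+1})$ as a function of $U$, with all other variables fixed.

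At $U=0$ or $U=1$, only $k$ samples carry weight. After averaging over the indices, $\Phi$ is a symmetric function of their $k$ weights, and the symmetrization of the density $kb$ is $1$. Hence $\E\phi(0)=\E\phi(1)=\Phi_k$. We now apply the identity
\[
\frac{\phi(0)+\phi(1)}2-\int_0^1\phi(U)\,dU=\int_0^1\frac{U(1-U)}2\,\phi''(U)\,dU.
\]
With every $G_i$ evaluated at $z_{W_{k+1}}$, it gives
\begin{align*}
\Phi_k-\Phi_{k+1}&\overset{(a)}\le\frac{3\kappa}{2t\eta}\,\E\big[\omega_1\omega_2(G_{I_1}+G_{I_2})\big]\\
&\overset{(b)}=\frac{3\kappa}{t\eta\,k(k+1)}\,\E\sum_{l=1}^{k+1}\omega_l(1-\omega_l)G_{I_l}\ \overset{(c)}\le\ \frac{6\kappa}{\eta\theta\,k(k+1)}\,\Phi_{k+1}.
\end{align*}
Here $(a)$ is \eqref{eq:curv} with $\tau=bU$, $(b)$ uses the exchangeability of the pairs $(\omega_l,I_l)$, and $(c)$ is \eqref{eq:gain}. Since $\sum_{k\ge m}\frac1{k(k+1)}=\frac1m$, we conclude that
\[
\E\Phi(\hat p)\le\Phi_m\le\exp\Big(\frac{6\kappa\ln\kappa}{\theta^2m}\Big)\Phi(p)\le e^{2/3}\Phi(p)\le2\Phi(p).
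\]
Together with \eqref{eq:Phip}, this proves the lemma.
\end{proof}

\subsection{Single stage progress and the output of $\Halve$}

We say that a routine \emph{halves the gap} if, on input $P$ and $u$, it returns $u^+$ with $\E\gap_P(u^+)\le\frac12\gap_P(u)$.

In Algorithm~\ref{alg:halve}, $\Gamma_k$ is a nonnegative quadratic with Hessian $(\sigma_k-\lambda)I$. The moduli are deterministic, with $\sigma_0=\lambda$ and $\sigma_{k+1}-\lambda=(\frac{13}{12}\sigma_k-\lambda)/t$. Since $t\ge\frac56$,
\begin{equation}\label{eq:sigma}
(13/12)^k\lambda\le\sigma_k\le2^k\lambda.
\end{equation}

\begin{lem}\label{lem:halve}
Assume \eqref{eq:promise}. If the calls to $\Accel$ made by $\Halve(P,u)$ halve the gap, then so does $\Halve(P,u)$.
\end{lem}

\begin{proof}
Let $x_P$ minimize $P$. If $\lambda\ge L$, take $x=(u+x_P)/2$ in \eqref{eq:descent}. Strong convexity gives
\[
\gap_P(u^+)\le\tfrac12\gap_P(u)+\tfrac{L-\lambda}8\|u-x_P\|^2\le\tfrac12\gap_P(u).
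\]

Now let $\lambda<L$, and normalize so that $u=0$ and $P(0)=0$. We track
\[
Y_k=\min(P+\Gamma_k)+2\Delta,
\]
which satisfies $Y_0=\Delta$ and $Y_k\ge\Delta$. Condition on the history before stage $k$, and drop the index $k$ from $\Gamma,\sigma,Y,\widehat P$. Define $c,c_t$ as in Lemma~\ref{lem:sample}, which applies because of \eqref{eq:promise}. Let $\bar x$, $\bar x_t$ and $\hat x$ minimize $P+\Gamma$, $P^{[t]}+\Gamma$ and $\widehat P+\Gamma$, respectively.

\emph{The error of the inner solve.} We have $\Gamma(\bar x)+\frac\lambda2\|\bar x-x_P\|^2\le c+\Delta$ and $\frac\lambda2\|x_P\|^2\le\Delta$. Hence $\Gamma(\bar x)\le Y$ and $\lambda\|\bar x\|^2\le4Y$, so
\[
\Gamma(0)\le2\Gamma(\bar x)+(\sigma-\lambda)\|\bar x\|^2\le\Big(2+4\,\frac{\sigma-\lambda}\lambda\Big)Y.
\]
Moreover $-c\le\Delta\le Y$, and $c-c_t\le Y$ because $c_t\ge-\Delta/t\ge-2\Delta$. Lemma~\ref{lem:sample} and \eqref{eq:sigma} now give
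\[
\E\gap_{\widehat P+\Gamma}(0)\le\Gamma(0)-c+2(c-c_t)+2\theta Y\le\Gamma(0)+4Y\le\frac{6\sigma}\lambda Y\le6\cdot2^kY.
\]
After $2k+5$ halvings, $\varepsilon_k:=\E\gap_{\widehat P+\Gamma}(x_k)\le2^{-k-2}Y$.

\emph{The progress of the stage.} The function $\widehat P+\Gamma$ is $\sigma$-strongly convex, and $P^{[t]}+\Gamma$ is $\frac\sigma2$-strongly convex. Therefore
\[
\frac\sigma2\E\|x_k-\hat x\|^2\le\varepsilon_k,\qquad\frac\sigma2\E\|\hat x-\bar x\|^2\le2(c-c_t)+2\theta Y,\qquad\frac\sigma2\|\bar x-\bar x_t\|^2\le2(c-c_t).
\]
The second bound uses $\E(\widehat P+\Gamma)(\bar x)=c$ and Lemma~\ref{lem:sample}. The third uses $P^{[t]}\le P$. The square of a sum of three terms is at most three times the sum of their squares, so
\[
\frac\sigma{24}\E\|x_k-\bar x_t\|^2\le c-c_t+\frac{\varepsilon_k}4+\frac{\theta Y}2.
\]
Evaluating $P+\Gamma_{k+1}$ at $t\bar x_t$ cancels the unknown quantity $c_t$:
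\[
\E\min(P+\Gamma_{k+1})\le t\Big(c_t+\frac\sigma{24}\E\|\bar x_t-x_k\|^2\Big)\le tc+\frac{\varepsilon_k}4+\frac{\theta Y}2.
\]
Since $tc=c-\theta c\le c+\theta Y$, the conditional expectation of $Y_{k+1}$ is at most $(1+\frac32\theta+2^{-k-4})Y_k$.

\emph{The output.} Multiplying over the stages gives
\[
\E Y_K\le\exp\big(\tfrac32\theta K+\tfrac18\big)\Delta=e^{3/8}\Delta\le\tfrac32\Delta.
\]
By \eqref{eq:sigma}, $\sigma_K\ge e^{K/13}\lambda_0\ge2L$, so $\sigma_K-\lambda\ge L$. Thus $\Gamma_K\ge\frac L2\|\cdot-y\|^2$ for $y=\arg\min\Gamma_K$, and \eqref{eq:descent} gives $P(u^+)\le\min(P+\Gamma_K)$. We conclude that $\E\gap_P(u^+)\le\E Y_K-\Delta\le\Delta/2$.
\end{proof}

\subsection{Proximal steps and acceleration}

For an output $(x',v)$ of $\Prox(P,y,\nu)$, define
\[
Z=\|v\|^2-2\nu\ip{v}{y-x'}=\|e\|^2-\nu^2\|x'-y\|^2.
\]
The test in Algorithm~\ref{alg:main} is $Z\le0$.

\begin{lem}\label{lem:prox}
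Assume \eqref{eq:promise} and $\nu\ge\lambda_0$. Suppose that $\Halve$ halves the gap on all subproblems of modulus at least $\nu$. Then $\E Z\le0$ and $\Pr[Z\le0]\ge\frac34$.
\end{lem}

\begin{proof}
Let $p_k$ minimize $U_k$, and let $r=\|y-p_0\|$ and $U^*=\min U_0$. Then
\[
U^*\le\min Q_k\le Q_k(p_0)=U^*+2^{k-1}\nu r^2.
\]
We claim that $\E Q_k(x_k)-U^*\le2^k\nu r^2$. For $k=K$ this follows from \eqref{eq:descent} with $x=p_0$, because $L\le2^K\nu$. If the claim holds for $k+1$, then $\E\gap_{Q_k}(x_{k+1})\le2^{k+1}\nu r^2$, since $Q_k\le Q_{k+1}$. Two halvings reduce this to $2^{k-1}\nu r^2$, which proves the claim for $k$. In particular, $\E\gap_{U_0}(x_0)\le\nu r^2$.

In the second loop, $U_k$ has modulus at least $2^k\nu$, and $\gap_{U_{k+1}}(w_k)\le\gap_{U_k}(w_k)$. Hence
\[
\E\gap_{U_k}(w_k)\le2^{-9}8^{-k}\nu r^2.
\]
Write $|X|_2=(\E\|X\|^2)^{1/2}$ and $r_k=4^{-k}r/16$. Strong convexity gives $|w_k-p_k|_2\le r_k$ and $|w_k-p_{k+1}|_2\le r_k/\sqrt2$. Thus $|w_{k+1}-w_k|_2\le r_k/4+r_k/\sqrt2\le r_k$.

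By \eqref{eq:descent} we have $U_K(x')\le U_K(w_K)$, so $|x'-w_K|_2\le2r_K$. Downward induction gives $|x'-w_k|_2\le2r_k$ for all $k$. Using \eqref{eq:descent} again,
\[
|e|_2\le2\cdot2^K\nu\cdot2r_K+\sum_{k<K}2^k\nu\cdot2r_k=\frac{\nu r}4.
\]
Since $e\in\partial U_0(x')$, we have $\nu\|x'-p_0\|\le\|e\|$, and therefore $\nu r\le\nu\|x'-y\|+\|e\|$. It follows that $\nu|x'-y|_2\ge\frac34\nu r\ge|e|_2$, which is $\E Z\le0$. By Markov's inequality, $\|e\|\le\nu r/2$ with probability at least $\frac34$. On this event $\nu\|x'-y\|\ge\|e\|$, so $Z\le0$.
\end{proof}

The next lemma is the usual estimate for the scheme of \cite{MS}. It does not require \eqref{eq:promise}.

\begin{lem}\label{lem:ms}
Let $x_P$ minimize $P$, and let $x,z\in\dom$ and $A\ge0$. Let $a>0$ satisfy $\nu a^2=A+a=:A'$. Let $y=(Ax+az)/A'$, $v\in\partial P(x')$ and $z'=\Pi_\dom(z-av)$. Then $\sqrt{A'}\ge\sqrt A+\frac1{2\sqrt\nu}$ and
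\[
A'\gap_P(x')+\tfrac12\|z'-x_P\|^2\le A\gap_P(x)+\tfrac12\|z-x_P\|^2+\tfrac{a^2}2Z.
\]
\end{lem}

\begin{proof}
First, $\sqrt{A'}-\sqrt A\ge a/(2\sqrt{A'})=1/(2\sqrt\nu)$. The subgradient inequality at $x'$ gives
\[
A'P(x')-AP(x)-aP(x_P)\le\ip{v}{A'x'-Ax-ax_P}=\nu a^2\ip{v}{x'-y}+a\ip{v}{z-x_P}.
\]
Since the projection is nonexpansive,
\[
a\ip{v}{z-x_P}\le\tfrac12\|z-x_P\|^2-\tfrac12\|z'-x_P\|^2+\tfrac{a^2}2\|v\|^2.
\]
Combining the two inequalities proves the claim.
\end{proof}

\begin{lem}\label{lem:accel}
Under the assumptions of Lemma~\ref{lem:prox}, $\Accel(P,u,\nu)$ halves the gap.
\end{lem}

\begin{proof}
The coefficients $a$ and $A$ in $\Accel$ are deterministic, and by Lemma~\ref{lem:ms} the final $A$ is at least $2/\sigma$. Each $Z$ has nonpositive conditional expectation. Summing Lemma~\ref{lem:ms} over the iterations gives
\[
\E\gap_P(x)\le\frac{\|u-x_P\|^2}{2A}\le\frac\sigma4\|u-x_P\|^2\le\frac12\gap_P(u).\qedhere
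\]
\end{proof}

\subsection{Bound for the recursion}

We now combine the three routines. The factor $K$ multiplies only the work done at the current level, and never the cost of deeper levels.

\begin{lem}\label{lem:rec}
There is an absolute constant $C$ such that $\Prox(F,y,\lambda_0)$ always uses $\cO(n\log^C(2n))$ gradient evaluations. If \eqref{eq:promise} holds, its output satisfies $\Pr[Z\le0]\ge\frac34$.
\end{lem}

\begin{proof}
Measure all moduli in units of $\lambda_0$, so that $L=n^2$. Let
\[
\Lambda_j=\min\{n^2,2^{2^j-1}\},\qquad J=\lceil\log_2(1+2\log_2n)\rceil.
\]
Then $\Lambda_0=1$ and $\Lambda_J=n^2$. Suppose that $\Halve$ is called with modulus $\lambda\in[\Lambda_j,n^2)$. Its parameter $\Lambda=\min\{n^2,2\lambda^2\}$ is at least $\Lambda_{j+1}$. So every call to $\Prox$ that it generates has $\nu\ge\Lambda_{j+1}$, and every nested call to $\Halve$ has modulus at least $\Lambda_{j+1}$. Calls with modulus at least $\Lambda_J$ do not recurse. Hence the recursion terminates.

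Under \eqref{eq:promise}, downward induction on $j$ with Lemmas~\ref{lem:halve} and~\ref{lem:accel} shows that $\Halve$ halves the gap for every modulus $\lambda\ge1$. Lemma~\ref{lem:prox} then gives the second claim.

For the cost, we construct numbers $N_j$ such that $\Halve$ uses at most $2|S|+N_j/\sqrt\lambda$ evaluations whenever $\lambda\ge\Lambda_j$. We can take $N_J=0$. Suppose that $N_{j+1}$ is given, and let $\nu\ge\Lambda_{j+1}$. For each $k\le K$, $\Prox$ makes $\cO(1)$ calls to $\Halve$, with modulus at least $2^k\nu$. On a list of length $m$ it therefore costs
\begin{equation}\label{eq:proxcost}
\cO\big(Km+N_{j+1}/\sqrt\nu\big).
\end{equation}
Consequently, a call to $\Accel$ with modulus $\sigma$ and $\nu=\max\{\sigma,\Lambda\}$ costs
\[
\cO\Big(Km+\frac{Km\sqrt\Lambda+N_{j+1}}{\sqrt\sigma}\Big).
\]
By \eqref{eq:sigma}, $\sum_k(2k+5)/\sqrt{\sigma_k}=\cO(1/\sqrt\lambda)$. Thus, for $\lambda\in[\Lambda_j,n^2)$, the routine $\Halve$ costs
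\[
2|S|+\cO\Big(K^3m+\frac{Km\sqrt\Lambda+N_{j+1}}{\sqrt\lambda}\Big),\qquad\text{where } m=\cO\big(K^3(1+n/\lambda)\big).
\]
For $1\le\lambda\le n^2$ we have $1+n/\lambda\le2n/\sqrt\lambda$. Since $\sqrt\Lambda=\min\{n,\sqrt2\lambda\}$, we also have $(1+n/\lambda)\sqrt\Lambda\le3n$. So we may take $N_j=C_0(K^6n+N_{j+1})$ for an absolute constant $C_0\ge2$. This gives
\[
N_0\le2C_0^JK^6n=\cO(n\log^C(2n)),\qquad C=6+\log_2C_0.
\]
As in \eqref{eq:proxcost}, the top call to $\Prox$ costs $\cO(Kn+N_0)$. The cost analysis did not use \eqref{eq:promise}.
\end{proof}

\subsection{Putting the pieces together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In every accepted iteration, $v\in\partial F(x')$ and $Z\le0$. Lemma~\ref{lem:ms} therefore gives $A\gap_F(x)\le R^2/2$ on every run. Since $A$ never decreases, it remains to bound the time at which it reaches $R^2/(2\epsilon)$.

Let $\nu^*=\max\{\delta/n,\beta/n^2\}$, and fix any $\bar\nu\ge\nu^*$ of the form $2^l\gamma$ with $l\in\mathbb Z$. Write the current parameter as $\nu=2^j\bar\nu$. When $j\ge0$, condition \eqref{eq:promise} holds, so the iteration is accepted with conditional probability at least $\frac34$ by Lemma~\ref{lem:rec}. Call an iteration \emph{useful} if it is accepted and $j\le0$. By Lemma~\ref{lem:ms},
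\[
N=\big\lceil\sqrt{2\bar\nu R^2/\epsilon}\big\rceil
\]
useful iterations ensure that $A\ge R^2/(2\epsilon)$. Consider the potential
\[
\Psi=\max\{2j,-j\}-3\cdot(\text{number of useful iterations so far}).
\]
An acceptance always changes $\Psi$ by $-2$. A rejection changes it by $+2$ if $j\ge0$ and by $-1$ if $j<0$. Let $\Psi_T$ be its value after $T$ iterations. Then $\Psi_T+T$ is a supermartingale with increments bounded by $3$ in absolute value.

If fewer than $N$ of the first $T$ iterations are useful, then $\Psi_T\ge-3N$. For $T\ge2(3N+\Psi_0)$, this means that the supermartingale has risen by at least $T/2$. By Azuma's inequality, this event has probability at most $e^{-T/72}$. So with probability at least $1-\alpha$,
\begin{equation}\label{eq:iters}
\cO\Big(\log\frac1\alpha+\Big|\log\frac{\bar\nu}\gamma\Big|+\sqrt{\frac{\bar\nu R^2}\epsilon}\Big)
\end{equation}
iterations suffice. Each costs $\cO(n\log^C(2n))$ by Lemma~\ref{lem:rec}.

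For the first bound, choose $\bar\nu\in[\nu^*,2\nu^*)$. Then $n\sqrt{\bar\nu}\le\sqrt{2n\delta}+\sqrt{2\beta}$. Since $\beta/n^2\le\nu^*\le\beta/n$, we also have $|\log(\bar\nu/\gamma)|\le|\log(\beta/\gamma)|+\cO(\log n)$. Increasing $C$ by one gives the claim.

For the second bound, repeat the argument with $D$ in place of $R$, and choose the least $\bar\nu=2^l\gamma\ge\nu^*$ with $l\ge0$. Because $\gamma=\epsilon/D^2$, the term $\log(\bar\nu/\gamma)$ in \eqref{eq:iters} is $\cO(\sqrt{\bar\nu D^2/\epsilon})$. Finally, $\bar\nu D^2/\epsilon\le1+2\nu^*D^2/\epsilon$, which gives the claim.
\end{proof}

\section{AdaVRAS with local solves}\label{app:local}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
For a subproblem $P=f_S+\psi$, let $g=f_S-f_1$, which is $\delta$-smooth. Replace \eqref{eq:step} by
\begin{align*}
y^+=\Step_P(y)&=\arg\min_x\Big\{f_1(x)+g(y)+\ip{\nabla g(y)}{x-y}+\psi(x)+\tfrac L4\|x-y\|^2\Big\},\\
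s_P(y)&=\nabla g(y^+)-\nabla g(y)-\tfrac L2(y^+-y).
\end{align*}
This takes one local solve and $\cO(|S|)$ gradient evaluations, so all costs change by at most a constant factor. The optimality condition again gives \eqref{eq:sub}.

Suppose that $\delta\le n\lambda_0$. Then $\delta\le L/2$, because $n\ge2$. The minimized function therefore lies between $P$ and $P+\frac L2\|\cdot-y\|^2$, and $\|s_P(y)\|\le L\|y^+-y\|$. So \eqref{eq:descent} holds.

Appendix~\ref{app:main} uses the condition $\beta\le L$ only through \eqref{eq:descent}. All its lemmas thus hold with \eqref{eq:promise} replaced by $\delta\le n\lambda_0$, and the proof of Theorem~\ref{thm:main} applies with $\nu^*=\delta/n$.
\end{proof}

\end{document}
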